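# Compression Matrices for Several Gaussian Sources: The Worst-Case Cost of Not Knowing Their Powers

Claude

*Autonomous unpublished manuscript*

***Abstract*—A zero-mean Gaussian vector is the sum of $Q$ independent components, noise included, whose covariances are known up to their powers. The best compression matrix for estimating these powers depends on the powers themselves. We determine the factor by which Fisher information must drop, in the worst case over the covariances, when the sampler is chosen without this knowledge and without feedback. For $Q=2$ the factor is bounded by an absolute constant. For fixed $Q\ge3$ and powers within a ratio $R$ of each other, it has exact order $(1+\log R)^{Q-2}$, provided that the matrix may change between snapshots or has at least a suitable multiple of that many rows. For an arbitrary set of admissible powers, the factor equals a covering number of that set, up to constants depending on $Q$. The upper bounds are constructive and hold for arbitrary covariances of any size. The lower bounds already hold for stationary signals in white noise.**

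***Index Terms*—Compressive covariance sensing, sampler design, Cramér-Rao bound, maximin design, spectrum sensing.**

## I. Introduction

This paper asks whether one compression scheme can be nearly optimal for estimating the powers of several superimposed signals, whatever those powers are. The covariance of each signal, and of the noise, is known up to scale. The benchmark is an oracle that has the same number of measurements but tunes them to the true powers and to the quantity being estimated.

The question arises in wideband spectrum sensing, where a receiver knows the spectral shapes of several transmitters [2], [3]. Their received powers may differ by many orders of magnitude, and the acquisition hardware is configured before any of them has been measured.

Romero and López-Valcarce [1] raised it for one stationary signal in noise. They optimized the Cramér-Rao bound (CRB) in the limits of low and high signal-to-noise ratio (SNR) and obtained similar designs. From this they inferred that a single design should serve at every SNR. For general covariance subspaces, [4] studies how few measurements preserve identifiability, and [5] analyzes estimation from random projections. Tegmark, Taylor and Heavens [6] find the best compression for one parameter at a known operating point. They suggest merging such designs when there are several parameters or their values are uncertain. To our knowledge, the worst-case cost of this uncertainty has not been determined.

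We show that uniform near-optimality is special to two components. Let $\kappa$ be the loss of the best non-adaptive scheme relative to the oracle, in the worst case over the covariances. If there are $Q\ge3$ components whose powers lie within a ratio $R$ of each other, then

$$\frac{4}{9Q^3}\Big(1+\frac{2\log R}{Q-1}\Big)^{Q-2}\le\ \kappa\ \le\ 50Q^6\Big(1+\frac{2e\log R}{Q-2}\Big)^{Q-2}. \tag{1}$$

The upper bound holds for the whole Fisher information matrix (FIM), so one scheme serves all design criteria at once. It is attained by cycling through several matrices, or by one matrix with enough rows. We also treat arbitrary prior sets, and show that a single matrix with a fixed number of rows loses a power of $R$ in the worst case.

Several ingredients are borrowed. Spreading a design over a logarithmic grid of parameter values is used in maximin design [7] and in model reduction [8]. We use the barycentric spanners of [9]. Spanners have been applied to experimental design in [10], and in repeated layers in [11]. A grid over all power ratios would give the exponent $Q-1$. The exponent $Q-2$ comes from showing that one power can always be left out of the grid. A deflation step then handles covariances that do not commute, and a geometric-mean spectrum gives a converse valid for dense samplers.

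Sec. II states the problem. Sec. III constructs the samplers and Sec. IV proves the matching limits. Sec. V gives an example and Sec. VI concludes.

## II. Problem Formulation

Let $x=\sum_{q=1}^Q\sqrt{\theta_q}\,s_q\in\mathbb C^L$, where $Q\ge2$ and the $s_q\sim\mathcal{CN}(0,\Sigma_q)$ are independent. The matrices $\Sigma_q\succeq0$ are known and their sum is positive definite. We call such a family a *model*. For $v\in\mathbb R^Q$, write $\Sigma(v)=\sum_qv_q\Sigma_q$. The power vector $\theta$ belongs to a known nonempty set $\Theta\subset(0,\infty)^Q$. The main case is

$$\Theta_R=\{\theta:\ \max_q\theta_q\le R\min_q\theta_q\}.$$

A *sampler* is a matrix $\Phi$ with at most $K$ rows, linearly independent, and it outputs $y=\Phi x$. Its FIM $F(\theta)$ satisfies [12]

$$v^TF(\theta)v=\operatorname{Tr}\Big[\big((\Phi\Sigma(\theta)\Phi^H)^{-1}\Phi\Sigma(v)\Phi^H\big)^2\Big]. \tag{2}$$

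This depends on $\Phi$ only through the column space $V$ of $\Phi^H$. We therefore identify the sampler with $V$ and denote (2) by $F_V(\theta;v)$.

A *schedule* $S$ applies finitely many samplers to independent snapshots, in proportions fixed in advance. Its FIM per snapshot, $F_S$, is the corresponding average. The *loss* of $S$ is the smallest $\kappa\le\infty$ such that

$$F_V(\theta)\preceq\kappa F_S(\theta)\quad\text{for all }\theta\in\Theta\text{ and all }V\text{ with }\dim V\le K. \tag{3}$$

Thus, at every $\theta$, the CRB of $S$ for any function of the powers is at most $\kappa$ times that of the sampler best suited to that function and that $\theta$. Define

$$\kappa_K(\Theta)=\sup_{\text{models}}\ \inf_S\ \operatorname{loss}(S),$$

where $L$ is unrestricted. Let $\kappa_K^{\rm fix}(\Theta)\ge\kappa_K(\Theta)$ be the same quantity when $S$ must be a single sampler.

Fix $\theta$ and $v$. For a nonzero vector $a\in[0,\infty)^Q$, set

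$$\rho(a)=\frac{|v^Ta|}{\theta^Ta}.$$

For $z\in\mathbb C^L\setminus\{0\}$, let $a(z)=(z^H\Sigma_qz)_{q=1}^Q$ and abbreviate $\rho(a(z))$ to $\rho(z)$. Let $\mu_1\ge\mu_2\ge\cdots$ be the absolute eigenvalues of $A=\Sigma(\theta)^{-1/2}\Sigma(v)\Sigma(\theta)^{-1/2}$, with $\mu_i=0$ for $i>L$. Maxima of $\rho$ over a subspace exclude $z=0$, and an empty maximum is zero. The following facts are standard; compare [1, Lemma 1] and [6].

**Lemma 1.** *Let $\dim V\le K$, and let $P$ be the orthogonal projector onto $\Sigma(\theta)^{1/2}V$.*

*(a) $\max_V\rho^2\le F_V(\theta;v)\le K\max_V\rho^2$, and $F_V(\theta;v)\le\operatorname{Tr}(PA^2)\le\sum_{i\le K}\mu_i^2$.*

*(b) If a subspace $W$ has codimension at most $c$, then $\max_W\rho\ge\mu_{2c+1}$.*

*(c) If $V=V_1+\dots+V_m$, and $z^H\Sigma_qz'=0$ for all $q$ whenever $z$ and $z'$ lie in different $V_j$, then $F_V=\sum_jF_{V_j}$.*

*Proof:* By (2), $F_V(\theta;v)=\|PAP\|_F^2$. The matrix $PAP$ has rank at most $K$ and spectral norm $\max_V\rho$. Also $\|PAP\|_F^2\le\|AP\|_F^2=\operatorname{Tr}(PA^2)$, so Ky Fan's inequality completes (a).

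For (b), assume $\mu_{2c+1}>0$. Among the $2c+1$ eigenvalues of largest modulus, $c+1$ have the same sign. The span of their eigenvectors contains a nonzero vector of $\Sigma(\theta)^{1/2}W$.

For (c), the compressed covariances are block diagonal in a basis adapted to the $V_j$. ∎

## III. Samplers for Arbitrary Covariances

### A. Leaving one power out

The first step shows that, for each direction $v$, one power is irrelevant to the choice of a good measurement.

**Lemma 2.** *Let $v\ne0$ and let $q$ attain $t=\max_i|v_i|/\theta_i$. Define*

$$\rho_q(a)=\frac{|v^Ta|}{\sum_{i\ne q}\theta_ia_i}\in[0,\infty].$$

*If $\rho_q(b)\ge\rho_q(a)/\gamma$ for some $\gamma>0$, then $\rho(b)\ge\rho(a)/(2\gamma+1)$.*

*Proof:* The denominator of $\rho_q$ vanishes only on multiples of the coordinate vector $e_q$, where the numerator is positive. Hence $\rho_q$ is well defined. Clearly $\rho(a)\le\min\{t,\rho_q(a)\}$. We may assume $\rho(a)>0$, so that $v^Tb\neq0$. Since $|v_i|\le t\theta_i$, with equality at $i=q$,

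$$\theta_qb_q=\frac{|v_q|b_q}{t}\le\frac{|v^Tb|}{t}+\sum_{i\ne q}\theta_ib_i .$$

Add $\sum_{i\ne q}\theta_ib_i$ to both sides and divide by $|v^Tb|$. This gives

$$\frac1{\rho(b)}\le\frac2{\rho_q(b)}+\frac1t\le\frac{2\gamma}{\rho_q(a)}+\frac1t\le\frac{2\gamma+1}{\rho(a)}.\qquad∎$$

This suggests comparing power vectors while ignoring one coordinate and the overall scale. Define the pseudometric

$$d_q(\theta,\theta')=\log\max_{i\ne q}\frac{\theta_i}{\theta_i'}-\log\min_{i\ne q}\frac{\theta_i}{\theta_i'} .$$

Let $N_q(\delta)$ be the least number of closed $d_q$-balls of radius $\delta$, centered in $(0,\infty)^Q$, that cover $\Theta$. Put

$$N(\delta)=\max_qN_q(\delta).$$

### B. A small set of measurements for all powers

**Lemma 3.** *Let $\delta\ge0$ and $N(\delta)<\infty$. Every nonzero subspace $W\subset\mathbb C^L$ contains a set $Z$ of at most $D=Q^2N(\delta)$ nonzero vectors such that*

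$$\max_Z\rho\ \ge\ \frac{1}{5Qe^\delta}\max_W\rho\qquad\text{for all }\theta\in\Theta,\ v\in\mathbb R^Q. \tag{4}$$

*Proof:* For each $q$ and each center $\vartheta$ of a minimal $d_q$-cover, reset $\vartheta_q$ to zero and add at most $Q$ vectors to $Z$ as follows.

*Case 1:* Some nonzero $z\in W$ has $z^H\Sigma(\vartheta)z=0$. Add this $z$.

*Case 2:* Otherwise, the set

$$\mathcal B=\{a(z):\ z\in W,\ z^H\Sigma(\vartheta)z=1\}$$

is compact. Choose $b_1,\dots,b_r\in\mathcal B$, with $r\le Q$, such that every $b\in\mathcal B$ can be written as $\sum_jc_jb_j$ with $|c_j|\le2$. By Cramer's rule, a basis of $\operatorname{span}\mathcal B$ of maximal volume among those in $\mathcal B$ has this property, even with $|c_j|\le1$. Add one vector $z_j\in W$ with $a(z_j)=b_j$ for each $j$.

Now fix $\theta\in\Theta$ and $v\ne0$. Take $q$ and $t$ from Lemma 2, and a center $\vartheta$ with $d_q(\theta,\vartheta)\le\delta$.

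In Case 1, $a(z)$ is a positive multiple of $e_q$, so $\rho(z)=t\ge\max_W\rho$.

In Case 2, there is $c>0$ with $c\vartheta_i\le\theta_i\le ce^\delta\vartheta_i$ for all $i\ne q$. The denominator of $\rho_q$ therefore lies in $[c,ce^\delta]$ on $\mathcal B$. Moreover, $\max_j|v^Tb_j|\ge|v^Tb|/(2Q)$ for every $b\in\mathcal B$. Hence

$$\max_j\rho_q(b_j)\ge\rho_q(b)/(2Qe^\delta).$$

Lemma 2 and the inequality $4Qe^\delta+1\le5Qe^\delta$ give (4). ∎

The slack in $|c_j|\le2$ is there for computation. The algorithm of [9] finds such a basis using $O(Q^2\log Q)$ linear optimizations over $\mathcal B$, and each of these is a generalized eigenvalue problem.

### C. The sampler

Lemma 3 competes with an oracle that takes one measurement. To compete with $K$ measurements, we apply it repeatedly. Each time we restrict to measurements that are uncorrelated with the earlier ones under every component.

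**Theorem 1.** *Let $\delta\ge0$ and $N(\delta)<\infty$. For every model and every $K\ge1$, there is a schedule with loss at most*

$$50\,Q^5e^{2\delta}N(\delta).$$

*If $K\ge Q^2N(\delta)$, a single sampler suffices.*

*Proof:* Put $\gamma=5Qe^\delta$. The claimed bound is $2QD\gamma^2$.

Suppose first that $K\ge D$, and let $m=\lfloor K/D\rfloor$. Start with $W_1=\mathbb C^L$. For $j=1,\dots,m$, let $Z_j$ be the set given by Lemma 3 for $W_j$, or the empty set if $W_j=\{0\}$. Then define

$$W_{j+1}=\{z\in W_j:\ z^H\Sigma_qz'=0\ \text{ for all }z'\in Z_j\text{ and all }q\}.$$

The space $V$ spanned by all the $Z_j$ has dimension at most $K$ and does not depend on $\theta$ or $v$. The codimension of $W_j$ is at most $(j-1)QD$. By Lemma 1 and (4),

$$F_V(\theta;v)\ \ge\ \sum_{j=1}^m\max_{Z_j}\rho^2\ \ge\ \frac1{\gamma^2}\sum_{j=1}^m\mu^2_{2(j-1)QD+1}\ \ge\ \frac1{2QD\gamma^2}\sum_{i=1}^{2mQD}\mu_i^2 .$$

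Since $2mD\ge K$, Lemma 1(a) shows that the last sum is at least the information of any sampler with $K$ rows. This proves (3).

If $K<D$, split $Z_1$ into at most $\lceil D/K\rceil\le2D/K$ groups of at most $K$ vectors, and use their spans equally often. Then

$$F_S(\theta;v)\ge\frac{K\mu_1^2}{2D\gamma^2}\ge\frac{1}{2D\gamma^2}\sum_{i\le K}\mu_i^2.\qquad∎$$

For $Q=2$ we have $d_q\equiv0$, so $N(0)=1$ for every $\Theta$. The loss is then bounded by an absolute constant over all SNRs, and a single matrix achieves this once $K\ge4$. No stationarity or large-$L$ approximation is needed. We have not optimized the constant.

## IV. Limits for Stationary Signals

Call a model *stationary* if all $\Sigma_q$ are circulant. After absorbing the discrete Fourier transform into $\Phi$, these matrices are diagonal. Frequency bin $k$ then has a *spectral vector* $a_k\in[0,\infty)^Q$ with entries $a_{kq}=(\Sigma_q)_{kk}$. A sampler that selects bins has as its FIM the sum of $a_ka_k^T/(\theta^Ta_k)^2$ over those bins.

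In Secs. IV-A to IV-D we assume $Q\ge3$ and write $n=Q-1$.

### A. A hard family of spectra

The projector in Lemma 1 varies with $\theta$. A converse for dense samplers needs a bound whose weights do not.

**Lemma 4.** *In a stationary model, let $\Pi$ be the orthogonal projector onto $\Sigma_Q^{1/2}V$. Then, for every $\theta$,*

$$F_V(\theta;e_Q)\le\sum_k\Pi_{kk}\Big(\frac{a_{kQ}}{\theta^Ta_k}\Big)^2,\qquad \sum_k\Pi_{kk}\le K .$$

*Proof:* Let

$$M=\Sigma_Q^{1/2}\Phi^H(\Phi\Sigma(\theta)\Phi^H)^{-1}\Phi\Sigma_Q^{1/2},\qquad U=\Sigma_Q^{1/2}\Sigma(\theta)^{-1}\Sigma_Q^{1/2}.$$

The middle factor of $M$ equals $\Sigma(\theta)^{-1/2}P\Sigma(\theta)^{-1/2}$, so $0\preceq M\preceq U$. Since $M=\Pi M\Pi$, also $M\preceq\Pi U\Pi$. Therefore

$$F_V(\theta;e_Q)=\operatorname{Tr}(M^2)\le\operatorname{Tr}\big((\Pi U\Pi)^2\big)\le\operatorname{Tr}(\Pi U^2).$$

Finally, $U$ is diagonal with entries $a_{kQ}/\theta^Ta_k$, and $\Pi$ has rank at most $K$. ∎

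We now make the last spectrum proportional to the geometric mean of the others. Write $g(b)=(b_1\cdots b_n)^{1/n}$ and $\bar\theta=(\theta_1,\dots,\theta_n)$. Given a finite set $T\subset\Theta$, choose $\epsilon>0$ with $\epsilon\theta_Q\le g(\bar\theta)$ on $T$.

A bin has *type* $b\in(0,\infty)^n$ if its spectral vector is proportional to $(b,\epsilon g(b))$. We scale every bin so that its first entry is 1, which makes component 1 white noise. A bin of type $b$ satisfies

$$\frac{a_{kQ}}{\theta^Ta_k}\le u(\theta)\,\eta(\theta,b),\qquad u(\theta)=\frac{\epsilon}{n\,g(\bar\theta)},\qquad \eta(\theta,b)=\frac{g(\bar\theta)g(b)}{\frac1n\sum_{i\le n}\theta_ib_i}. \tag{5}$$

Call the type $b_i=1/\theta_i$ *matched* to $\theta$. For $\theta\in T$ we have $\theta_Qu(\theta)\le1/n\le1/2$, so a matched bin satisfies

$$\frac{a_{kQ}}{\theta^Ta_k}=\frac{u(\theta)}{1+\theta_Qu(\theta)}\ge\frac23u(\theta). \tag{6}$$

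The factor $\eta$ is a ratio of geometric to arithmetic mean, and it decays away from the matched type. With $\xi_i=\log(\theta_ib_i)$ and $\xi_*=\max_{i\le n}\xi_i$,

$$\eta(\theta,b)\le n\exp\Big(-\frac1n\sum_{i\le n}(\xi_*-\xi_i)\Big). \tag{7}$$

**Lemma 5.** *Let $\pi$ be a probability distribution on $T$, and let $h=\sup_b\mathrm E_\pi[\eta(\theta,b)^2]$. For every $K$, there is a stationary model, with positive spectra and white noise, in which every schedule has loss at least $4/(9h)$.*

*If $K\ge2n$, then for every schedule there is also a $\theta\in T$ at which its CRB for $\theta_Q$, with all other powers unknown, is at least $4/(63h)$ times that of the best sampler.*

*Proof:* The model has $K$ bins matched to each $\theta\in T$. It also has $K$ auxiliary bins of type $e_i+\tau\mathbf 1$ for each $i\le n$, where $\tau>0$ is small.

Let $b^{(k)}$ be the type of bin $k$, and let $p_k$ be the average of $\Pi_{kk}$ over the schedule. Lemma 4 and (5) give

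$$\frac{F_S(\theta;e_Q)}{u(\theta)^2}\le\sum_kp_k\,\eta(\theta,b^{(k)})^2 .$$

The $p_k$ do not depend on $\theta$ and sum to at most $K$. Averaging over $\pi$ therefore yields a $\theta\in T$ with

$$F_S(\theta;e_Q)\le Kh\,u(\theta)^2. \tag{8}$$

By (6), selecting the $K$ matched bins gives information at least $\frac49Ku(\theta)^2$. This proves the first claim.

For the second, select $m_1=\lfloor K/(2n)\rfloor\ge K/(4n)$ auxiliary bins of each type and $m_0=K-nm_1\ge K/2$ matched bins. As $\tau\to0$, the auxiliary spectral vectors tend, up to scale, to the coordinate vectors. The information form tends to

$$m_1\sum_{i\le n}\Big(\frac{v_i}{\theta_i}\Big)^2+m_0\Big(w_0v_Q+\sum_{i\le n}w_i\frac{v_i}{\theta_i}\Big)^2,$$

where $w_0\ge\frac23u(\theta)$ and $0\le w_i\le1/n$. This form is positive definite. By the Cauchy–Schwarz inequality, its CRB for $\theta_Q$ is at most

$$\frac1{w_0^2}\Big(\frac1{m_0}+\frac1{nm_1}\Big)\le\frac6{Kw_0^2}.$$

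Since $T$ is finite, for small $\tau$ the actual CRB is at most $7/(Kw_0^2)$ throughout $T$. The CRB of the schedule is at least $1/F_S(\theta;e_Q)$, and (8) finishes the proof. ∎

### B. Arbitrary prior sets

**Theorem 2.** *For $Q\ge3$, every $\Theta$, every $K\ge1$ and every $\delta>0$,*

$$\frac{4\,N(\delta)}{9n^2(1+n/\delta)^n}\ \le\ \kappa_K(\Theta)\ \le\ 50\,Q^5e^{2\delta}N(\delta).$$

*In particular, $\kappa_K(\Theta)$ is finite if and only if $\Theta\subset\Theta_R$ for some finite $R$.*

*Proof:* The upper bound is Theorem 1. For the lower bound, relabel the components so that $N(\delta)=N_Q(\delta)$. Greedy selection gives a set $T\subset\Theta$ of $N(\delta)$ points with pairwise $d_Q$-distances greater than $\delta$. If $N(\delta)=\infty$, it gives arbitrarily large finite sets of this kind.

Fix $b$, and assign to each $\theta\in T$ the vector of nonnegative integers $j_i=\lfloor2(\xi_*-\xi_i)/\delta\rfloor$, $i\le n$. Two points with the same vector would be at $d_Q$-distance less than $\delta$, so the assignment is injective. By (7),

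$$\sum_{\theta\in T}\eta(\theta,b)^2\le n^2\sum_{j\in\mathbb Z_{\ge0}^n}e^{-\frac\delta n\sum_ij_i}=\frac{n^2}{(1-e^{-\delta/n})^n}\le n^2\Big(1+\frac n\delta\Big)^n .$$

Now apply Lemma 5 with $\pi$ uniform on $T$.

For the last assertion, note that when $Q\ge3$ every pair of indices avoids some $q$. Hence $N(\delta)$ is finite exactly when all power ratios are bounded on $\Theta$. ∎

For fixed $Q$, the worst-case loss is thus of order $N(1)$, uniformly in $K$ and $\Theta$. It counts the distinguishable power profiles that remain after deleting one component and the overall scale.

### C. Bounded dynamic range

For $\Theta_R$, a better choice of $\pi$ also controls the dependence on $Q$.

**Theorem 3.** *For $Q\ge3$, $R\ge1$ and $K\ge1$, the quantity $\kappa=\kappa_K(\Theta_R)$ satisfies (1). The same bounds hold for $\kappa_K^{\rm fix}(\Theta_R)$ if*

$$K\ge Q^3\Big(1+\frac{2\log R}{Q-2}\Big)^{Q-2}.$$

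*Proof:* Write $r=\log R$.

*Upper bound.* Fix $q$ and an integer $m\ge1$. Scale $\theta\in\Theta_R$ so that $\min_{i\ne q}\theta_i=1$. There are $n$ possible positions for this minimum. Each of the other $n-1$ log-powers lies in one of $m$ intervals of length $r/m$ that cover $[0,r]$. Using the left endpoints as centers shows that $N(r/m)\le nm^{n-1}$. Theorem 1 then gives

$$\kappa_K(\Theta_R)\le50\,Q^6m^{Q-2}R^{2/m}, \tag{9}$$

and the same bound holds for $\kappa^{\rm fix}_K(\Theta_R)$ if $K\ge Q^3m^{Q-2}$.

Let $\sigma=2r/(Q-2)$ and $m=\max\{1,\lceil\sigma\rceil\}\le1+\sigma$. It remains to show that $me^{\sigma/m}\le1+e\sigma$. By convexity in $\sigma$, it suffices to check $\sigma=m$ and $\sigma=m-1$. The first case is immediate. The second is an equality for $m=1$, and for $m\ge2$ it follows from $me^{-1/m}\le m-1+1/(2m)$.

*Lower bound.* Assume $r>0$, since otherwise the bound is trivial. Let $\beta=2/n$, let $J$ be a positive integer, and put $\lambda=e^{-\beta r/J}$ and $C=1+J(1-\lambda)$.

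Under $\pi$, set $\theta_Q=1$ and draw $\omega_i=\log\theta_i$, $i\le n$, independently. Each $\omega_i$ equals $0$ with probability $1/C$, and each of $r/J,2r/J,\dots,r$ with probability $(1-\lambda)/C$. The support lies in $\Theta_R$, and $\epsilon=1$ is admissible.

Consider the function

$$\psi(t)=\mathrm E\big[\mathbb 1\{\omega_1\le t\}\,e^{-\beta(t-\omega_1)}\big].$$

We have $\psi(0)=1/C$ and $\psi(jr/J)=\lambda\,\psi((j-1)r/J)+(1-\lambda)/C$ for $1\le j\le J$. Hence $\psi=1/C$ at every grid point. The function vanishes for $t<0$, and it decreases between and beyond the grid points. Thus $\psi\le1/C$ everywhere.

By (7),

$$\eta(\theta,b)^2\le n^2\sum_{i\le n}\ \prod_{l\le n,\ l\ne i}\mathbb 1\{\xi_l\le\xi_i\}\,e^{-\beta(\xi_i-\xi_l)} .$$

Conditionally on $\omega_i$, the factors in the $i$-th product are independent, and each has mean $\psi(\xi_i-\log b_l)\le1/C$. Therefore $h\le n^3C^{-(n-1)}$. Apply Lemma 5 and let $J\to\infty$, so that $C\to1+2r/n$. ∎

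By Lemma 5, when $K\ge2n$ the lower bounds of Theorems 2 and 3, divided by 7, also hold for the CRB of a single power. The loss is therefore not caused by asking for all criteria at once.

The lower bound of Theorem 3 also survives the unit-variance normalization of [1]. Append $H$ bins whose $q$-th spectral entry is $1+(\operatorname{Tr}\Sigma_1-\operatorname{Tr}\Sigma_q)/H$, with the traces computed before appending. All components then have unit variance, and the noise remains white. As $H\to\infty$, the new bins tend to type $\mathbf 1$, so (8) changes only by a factor tending to 1.

### D. A single matrix with few rows

A condition on $K$ is unavoidable if the matrix cannot change between snapshots.

**Theorem 4.** *Let $Q\ge3$, $R>1$ and $m=\lceil(2K)^{1/(Q-2)}\rceil$. Then*

$$\kappa^{\rm fix}_K(\Theta_R)\ge\frac{R^{2/(mn)}}{9n^2}.$$

*Proof:* Let $T$ consist of the points with $\theta_n=\theta_Q=1$ and $\theta_i\in\{R^{1/m},R^{2/m},\dots,R\}$ for $i<n$. Then $|T|\ge2K$. Take $\epsilon=1$, and let the model consist of $K$ bins matched to each $\theta\in T$. If $b$ is matched to a point of $T$ other than $\theta$, then $\xi_n=0$ and some $|\xi_i|\ge(\log R)/m$. So (7) gives

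$$\eta(\theta,b)\le\eta_0:=nR^{-1/(mn)}.$$

Suppose that $V$ has loss $\kappa<1/(9\eta_0^2)$, and fix $\theta\in T$. By (6), $F_V(\theta;e_Q)\ge4Ku(\theta)^2/(9\kappa)$. Lemma 1(a) then provides a nonzero $z\in V$ with

$$z^H\Sigma_Qz>2\eta_0\,u(\theta)\,z^H\Sigma(\theta)z .$$

By (5), the energy of $w=\Sigma_Q^{1/2}z$ outside the bins matched to $\theta$ is at most $\eta_0u(\theta)z^H\Sigma(\theta)z<\|w\|^2/2$. Since $\Pi\succeq ww^H/\|w\|^2$, the entries $\Pi_{kk}$ over the matched bins sum to more than $1/2$. Summing over $T$ gives $\operatorname{Tr}\Pi>K$, a contradiction. ∎

Together with (9), this gives two conclusions for fixed $Q\ge3$ and $R\to\infty$. For fixed $K\ge Q^3$, the worst-case loss of a single matrix is a power of $R$ whose exponent has order $K^{-1/(Q-2)}$. A loss polynomial in $\log R$ requires, and is achieved with, a number of rows of order $(\log R/\log\log R)^{Q-2}$.

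### E. Selecting frequency bins

The designs in [1] essentially select frequency bins. With several components, switching among bin selections remains nearly optimal for each individual stationary model.

**Proposition 1.** *For any $Q\ge2$, any stationary model and any schedule $S$, there is a schedule $S'$ of selections of at most $K$ bins such that $F_S(\theta)\preceq QF_{S'}(\theta)$ for all $\theta\in(0,\infty)^Q$.*

*Proof:* By averaging, it suffices to treat one sampler $V$. Let $\Pi^{(q)}$ be the orthogonal projector onto $\Sigma_q^{1/2}V$, and put $p_k=\frac1Q\sum_q\Pi^{(q)}_{kk}$. For $z\in V$,

$$a_{kq}|z_k|^2\le\Pi^{(q)}_{kk}\,z^H\Sigma_qz\le Qp_k\,z^H\Sigma_qz .$$

Multiplying by $\theta_q$ and summing over $q$ yields

$$P_{kk}=\max_{z\in V\setminus\{0\}}\frac{(\theta^Ta_k)|z_k|^2}{z^H\Sigma(\theta)z}\le Qp_k .$$

Lemma 1(a) now gives $F_V(\theta;v)\le Q\sum_kp_k\rho(a_k)^2$. Finally, $p\in[0,1]^L$ and $\sum_kp_k\le K$. So $p$ is a convex combination of indicator vectors of sets of at most $K$ bins. ∎

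Condition (3) is linear in the selection frequencies $p_k$ and in $1/\kappa$. For a given stationary model, a convex program over $p$ therefore attains the best possible loss within a factor $Q$.

## V. Example

The logarithmic loss occurs for familiar spectra. Take white, random-walk and flicker noise, with spectra $1$, $f^{-2}$ and $f^{-1}$, on a uniform frequency grid in $[R^{-1/2},R^{1/2}]$, where $R>1$. The third spectrum is the geometric mean of the first two. Thus (5) applies with $\epsilon=1$, and

$$\eta=\operatorname{sech}\big(\log(f/f_c)\big),\qquad f_c=\sqrt{\theta_2/\theta_1}.$$

Let $\theta_3=\min\{\theta_1,\theta_2\}$, and let $\log f_c$ be uniform over the logarithm of the band. These power vectors lie in $\Theta_R$. Since $\int\operatorname{sech}^2=2$, the mean of $\eta^2$ is at most $2/\log R$ for every bin.

By Lemma 4, every schedule has $F_S(\theta;e_3)\le2Ku(\theta)^2/\log R$ at some $\theta\in\Theta_R$. The oracle selects the $K$ bins nearest the corner frequency $f_c$. As the grid is refined with $K$ fixed, (6) shows that the loss is asymptotically at least $\frac29\log R$. If any one of the three components is removed, Theorem 1 bounds the loss independently of $R$.

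## VI. Conclusions

For Gaussian components with covariances known up to scale, a non-adaptive scheme can be guaranteed a constant fraction of the oracle's information at all powers only when there are at most two components. For fixed $Q\ge3$, the worst-case loss of the best schedule is of the order of a covering number of the prior set. For dynamic range $R$ this order is $(1+\log R)^{Q-2}$, and it is attained by samplers built from generalized eigenvectors.

The bounds in (1) still differ by a polynomial factor in $Q$ and by a constant in the coefficient of $\log R$. They describe the worst model, and a particular model may allow a much smaller loss. Proposition 1 finds a nearly best schedule for each stationary model. Doing the same for covariances that do not commute remains open.
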